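# An $n^{1/8+\varepsilon}$-Approximation of Optimal Two-Dimensional Association Rules for Categorical Attributes with Low-Rank Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional association rule selects a set of values for each of two categorical attributes. Fujisawa, Hamuro, Katoh, Tokuyama and Yada sought the rule that covers the most positive records under an upper bound on its support, and treated this as a densest subgraph problem. We ask whether the form of the bound, which limits the area of a rule rather than its number of values, makes the problem easier. Let $n$ be the total number of values and $m$ the size of the smaller domain. If the support matrix is entrywise within a factor $\kappa$ of a nonnegative matrix of rank $r$, we obtain the approximation ratio $O(\kappa r\,m^{1/8+\varepsilon}\log^5 n)$ in deterministic polynomial time, for fixed $r$ and $\varepsilon>0$. This covers independent attributes with an arbitrary target. The exponent is half of the best published one for the densest $k$-subgraph problem. For unrestricted support, the ratio $m^{1-\varepsilon}$ is NP-hard to achieve. For uniform support, the Sherali–Adams hierarchy has integrality gap at least $n^{1/8-o(1)}$ after nearly logarithmically many rounds.

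## 1 Introduction

Association rules [1] describe groups of records in which a target condition holds unusually often. A typical use is in direct mail, where a company can afford a limited number of letters and wants to reach as many future buyers as possible.

With this application in mind, Fujisawa et al. [9] studied rules of the form "$A\in U$ and $B\in V$" for two categorical attributes $A$ and $B$. Their problem $P$ is to maximize the number of positive records covered, given an upper bound on the number of all records covered. They established NP-hardness using instances with one record for each pair of values, and tested semidefinite programming heuristics on sales data. They viewed $P$ as the densest subgraph problem on bipartite graphs, and left open whether the ratio known for general graphs could be improved.

For the densest $k$-subgraph problem, Feige, Kortsarz and Peleg [8] achieved an exponent slightly below $1/3$. Bhaskara et al. [4] achieved the ratio $O(n^{1/4+\varepsilon})$, which is conjectured to be optimal (see [6]). Bipartiteness changes this ratio by at most a constant factor. If the sizes of both sides are prescribed, one can use the reduction of Chuzhoy et al. [7] or Taylor's $O(n^{2/5+\varepsilon})$-approximation for quadratic knapsack [13]. We know of no guarantee with exponent below $1/4$ for $P$, even with one record for each pair of values.

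In that case, however, $P$ limits $|U||V|$, whereas the densest $k$-subgraph problem limits $|U|+|V|$. This raises the following question: is a budget on the area easier to handle than a budget on the number of vertices?

We show that the exponent drops to $1/8$. The result extends to every support matrix of bounded rank, and the polynomial factor depends only on the smaller domain (Theorems 1 and 2). The support has rank one when $A$ and $B$ are independent. It has rank at most $r$ when the records form $r$ segments within each of which $A$ and $B$ are independent. Nothing is assumed about the target attribute.

The reason for the improvement is as follows. Joining $q$ disjoint pieces of the same shape multiplies their edges by $q$ and their area by $q^2$. A piece should therefore be judged by its number of edges divided by the square root of its area, which is the density of Kannan and Vinay [10]. In this measure a star with $D$ leaves is worth $\sqrt D$, although it has less than one edge per vertex. Either stars already give a good rule, or the degrees are small enough to guide a search.

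Our search adapts the "hair" and "backbone" steps of [4]. It replaces their fixed sequence of steps by an adaptive one, analyzed with a single potential function. Thresholded neighborhoods were used for the Kannan–Vinay density by Andersen [2], whose approximation factor was recently improved by Kapralov et al. [11]. Those algorithms may return a much larger subgraph than the target, so they do not respect a budget.

We also derive lower bounds from results of Chlamtáč and Manurangsi [6] and Manurangsi [12]. They show that the Sherali–Adams hierarchy cannot certify a smaller exponent in any fixed number of rounds. We do not prove that $1/8$ is optimal for all polynomial-time algorithms.

## 2 Problem Formulation

Let the domains of $A$ and $B$ have sizes $n_A$ and $n_B$, and put $n=n_A+n_B$ and $m=\min(n_A,n_B)$. We call the values of $A$ rows and the values of $B$ columns. Cell $(i,j)$ contains $s_{ij}$ records, of which $h_{ij}$ are positive.

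A *rectangle* is a set $S=U\times V$ of cells, and $|S|=|U||V|$ is its *area*. Its *support* $s(S)$ and its *hit* $h(S)$ are the sums of $s_{ij}$ and $h_{ij}$ over $S$. Given a positive integer $M$, the problem is

$$P:\quad \text{maximize } h(S)\quad\text{subject to}\quad S \text{ is a rectangle},\quad s(S)\le M .$$

We write OPT for an optimal value. An algorithm has ratio $\rho$ if it always returns a feasible solution of value at least $\mathrm{OPT}/\rho$. Logarithms are to base 2.

Some restriction on the support is necessary.

**Lemma 1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate $P$ within $m^{1-\varepsilon}$.*

*Proof.* Given a graph on $m$ vertices, take its vertex set as both domains. Put $h_{ii}=s_{ii}=1$, put $s_{ij}=m+1$ for adjacent $i,j$, and let all other entries be zero. Let $M=m$. If $U\times V$ is feasible, then $U\cap V$ is independent and the hit is $|U\cap V|$. Conversely, $I\times I$ is feasible for every independent set $I$. The claim follows because the maximum independent set is NP-hard to approximate within $m^{1-\varepsilon}$ [14]. ∎

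We say that the support has *rank $r$ within a factor $\kappa$*, where $r,\kappa\ge1$, if some nonnegative real matrix $\tilde s$ of rank at most $r$ satisfies

$$\tilde s_{ij}\le s_{ij}\le\kappa\,\tilde s_{ij}\qquad\text{for all } i,j .$$

Rank means ordinary linear rank. Our algorithm is given $r$, but needs neither $\tilde s$ nor $\kappa$.

The basic case is *uniform support*, where every $s_{ij}$ is 1. The positive cells are then the edges of a bipartite graph $G$ with sides $W_1$ and $W_2$, where $m=|W_1|\le|W_2|$. Write $e(S)$ for the number of edges in $S$. For a positive integer $K$, the problem becomes

$$P_0:\quad \text{maximize } e(S)\quad\text{subject to}\quad S \text{ is a rectangle},\quad |S|\le K .$$

## 3 Approximation Algorithm

We first treat $P_0$, where we may assume $K\le|W_1||W_2|$. We then reduce low-rank instances of $P$ to it. Fix $0<\varepsilon\le1$.

For a rectangle $S$, define $\operatorname{trim}(S)$ as follows. While the area exceeds $K$, take a side with at least two vertices and delete from it a vertex with the fewest edges in the current rectangle.

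**Lemma 2.** *If $|S|>K$, then $S'=\operatorname{trim}(S)$ satisfies $K/2<|S'|\le K$ and $e(S')/|S'|\ge e(S)/|S|$.*

*Proof.* Each deletion keeps at least half of the area and does not decrease the number of edges per cell. ∎

Let $\tau\in\{1,\dots,K\}$ be a target value, and put

$$p=\tau/K,\qquad \sigma=\tau/\sqrt K,\qquad \ell=\lfloor\log n\rfloor+1 .$$

Thus $\sigma^2=p\tau=p^2K$. A nonempty rectangle $S$ is *good* if $|S|\le K$ and $e(S)\ge\sigma\sqrt{|S|}$.

**Lemma 3.** *Let $S$ be a nonempty rectangle with $e(S)\ge2p|S|$. If $\operatorname{trim}(S)$ is not good, then $e(S)<\sigma\sqrt{|S|}$.*

*Proof.* If $|S|>K$, then by Lemma 2 the rectangle $S'=\operatorname{trim}(S)$ satisfies

$$e(S')\ge2p|S'|\ge2p\sqrt{K/2}\,\sqrt{|S'|}\ge\sigma\sqrt{|S'|},$$

so it is good. Hence $|S|\le K$ and $\operatorname{trim}(S)=S$, which gives the claim. ∎

Let $\Gamma(v)$ be the neighborhood of $v$. For a set $X$ on one side of $G$, let $\Gamma_t(X)$ be the set of vertices on the other side with at least $t$ neighbors in $X$. The *children* of $X$ are the nonempty sets among

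$$X\cap\Gamma(v)\quad(v\text{ on the other side}),\qquad\qquad \Gamma_t(X)\quad(t=1,\dots,n).$$

**Algorithm 1:** Start from the singletons $\{u\}$ with $u\in W_1$. Generate all sets reached by passing to a child at most $T=\lceil1/(2\varepsilon)\rceil$ times. For each such set $X$ and each $t=1,\dots,n$, trim the rectangle with sides $X$ and $\Gamma_t(X)$. Return a good rectangle if one appears, and report failure otherwise.

A set has at most $2n$ children, so the running time is $n^{O(1/\varepsilon)}$. The next lemma is the main step.

**Lemma 4.** *Let $F=8\ell(2m)^{1/8+\varepsilon}$. Suppose that every vertex of $W_2$ has degree at most $2pm$, and that some rectangle of area at most $K$ has at least $F\tau$ edges. Then Algorithm 1 returns a good rectangle.*

*Proof.* Suppose that it fails. We construct a potential that is bounded above, but grows too quickly along some chain of children.

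*Degrees.* Let $u\in W_1$ be a non-isolated vertex. The trimmed star $\{u\}\times\Gamma(u)$ has both area and edge count equal to $\min(|\Gamma(u)|,K)$. It is not good and $K\ge\sigma^2$, so $|\Gamma(u)|<\sigma^2$. The degrees in $W_i$ are therefore at most $\Delta_i$, where

$$\Delta_1=\sigma^2,\qquad\Delta_2=2pm .$$

Since $G$ has an edge, $\Delta_2\ge1$. We can thus write $p=(2m)^{-\alpha}$ with $0\le\alpha\le1$, and then $\Delta_2=(2m)^{1-\alpha}$. With $c=(1+\alpha)/2$ we have

$$p^{1-c}=\Delta_2^{-\alpha/2}=(2m)^{-\alpha(1-\alpha)/2}\ge(2m)^{-1/8}. \tag{1}$$

*The potential.* Let the assumed rectangle have $k_i$ vertices in $W_i$, so that $\tau\le k_1k_2\le K$ and $k_1\le m$. Put $\delta_i=F\tau/(2k_i)$. Within this rectangle, repeatedly delete any vertex of $W_i$ whose current degree is below $\delta_i$, for $i=1,2$. Fewer than $k_1\delta_1+k_2\delta_2=F\tau$ edges are removed. We are left with nonempty sets $H_i\subseteq W_i$ such that $|H_i|\le k_i$ and every vertex of $H_i$ has at least $\delta_i$ neighbors in the other set.

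For nonempty $X\subseteq W_i$, define

$$\Phi(X)=\frac{|X\cap H_i|}{k_i^{1/2}\,\Delta_i^{\alpha/2}\,|X|^{c}} .$$

Since $|X\cap H_i|\le|X|^ck_i^{1-c}$, we have $\Phi(X)\le(k_i\Delta_i)^{-\alpha/2}$. Moreover $k_1\Delta_1\ge\sigma^2$ and $k_2\Delta_2\ge pk_1k_2\ge p\tau=\sigma^2$. Hence

$$\Phi(X)\le\sigma^{-\alpha}\ \text{ for all }X,\qquad \Phi(\{u\})>(2m)^{-1/2}\sigma^{-\alpha}\ \text{ for }u\in H_1. \tag{2}$$

We claim that every generated set $X$ with $\Phi(X)>0$ has a child $X'$ with $\Phi(X')\ge(2m)^\varepsilon\Phi(X)$. Applying the claim $T$ times, starting from a singleton in $H_1$, contradicts (2).

To prove the claim, let $X\subseteq W_i$, let $W_j$ be the other side, and put $x=|X\cap H_i|$. At least $x\delta_i$ edges join $X\cap H_i$ to $H_j$. Call $v\in W_j$ *light* if it has fewer than $2p|X|$ neighbors in $X$, and *heavy* otherwise.

*Case 1: at least half of these edges end at light vertices.* Some light $v\in H_j$ receives at least $x\delta_i/(2k_j)\ge xFp/4$ of them. Take $X'=X\cap\Gamma(v)$. Then $|X'|<2p|X|$, and (1) gives

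$$\frac{\Phi(X')}{\Phi(X)}\ge\frac{Fp/4}{(2p)^c}\ge\frac{Fp^{1-c}}8\ge(2m)^\varepsilon .$$

*Case 2: at least half of them end at heavy vertices.* Put $t_0=\lceil2p|X|\rceil$. The number of neighbors that a heavy vertex has in $X$ lies in one of the $\ell$ intervals $[t,2t)$ with $t=t_0,2t_0,\dots,2^{\ell-1}t_0$. For one such $t$, the corresponding vertices of $H_j$ receive at least $x\delta_i/(2\ell)$ of the edges, and each receives fewer than $2t$. Take $X'=\Gamma_t(X)$. Then

$$|X'\cap H_j|\ge\frac{x\delta_i}{4\ell t}=\frac{xF\tau}{8\ell tk_i}. \tag{3}$$

In particular $X'$ is nonempty, so $t\le n$ and $X'$ is a child of $X$.

The rectangle $S$ with sides $X$ and $X'$ has $e(S)\ge t|X'|\ge2p|S|$, and the algorithm has tested $\operatorname{trim}(S)$. Lemma 3 and the degree bound give, respectively,

$$t|X'|^{1/2}\le\sigma|X|^{1/2},\qquad t|X'|\le\Delta_i|X| .$$

Raise these to the powers $1-\alpha$ and $\alpha$ and multiply them to get

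$$t|X'|^c\le\sigma^{1-\alpha}\Delta_i^\alpha|X|^c. \tag{4}$$

By (3) and (4),

$$\frac{\Phi(X')}{\Phi(X)}\ge\frac{F\tau}{8\ell tk_i}\Bigl(\frac{k_i}{k_j}\Bigr)^{1/2}\Bigl(\frac{\Delta_i}{\Delta_j}\Bigr)^{\alpha/2}\frac{t}{\sigma^{1-\alpha}\Delta_i^\alpha}=\frac{F\tau}{8\ell\sqrt{k_1k_2}\;\sigma^{1-\alpha}(\Delta_1\Delta_2)^{\alpha/2}} .$$

Now $\tau/\sqrt{k_1k_2}\ge\sigma$ and $\Delta_1=\sigma^2$. The right-hand side is therefore at least $F\Delta_2^{-\alpha/2}/(8\ell)$, which is at least $(2m)^\varepsilon$ by (1). This proves the claim. ∎

A good rectangle may be small, so we collect several. Repeated extraction is standard for densest subgraphs [4, 8]. Here the pieces must also have similar aspect ratios, a parameter that Charikar [5] used for the unconstrained Kannan–Vinay problem.

**Algorithm 2:** Record a single edge, or the empty rectangle if $G$ has no edge. For each $\tau=1,\dots,K$, perform the following steps on a fresh copy of $G$. Move to the next $\tau$ as soon as a rectangle is recorded or Algorithm 1 fails.

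(i) Let $V_0$ be the set of vertices of $W_2$ with degree above $2pm$, and let $S_0=W_1\times V_0$. If $\operatorname{trim}(S_0)$ has at least $\tau$ edges, record it. Otherwise delete the edges of $S_0$.

(ii) Repeatedly run Algorithm 1 and delete the edges of the rectangle returned, until this step has deleted at least $\tau$ edges. Let $S_k=U_k\times V_k$ be the $k$-th rectangle, and let $e_k$ be the number of edges deleted with it. If some $e_k\ge\tau$, record $S_k$.

(iii) Group the rectangles from (ii) by $\lfloor\log(|U_k|/|V_k|)\rfloor$. Take the group with the largest sum of $e_k$, and let $U$ and $V$ be the unions of its sides. Record $\operatorname{trim}(U\times V)$, computed in the original graph.

Output the recorded rectangle with the most edges in the original graph.

**Theorem 1.** *Algorithm 2 approximates $P_0$ within $O(m^{1/8+\varepsilon}\log^2n)$ in time $n^{O(1/\varepsilon)}$.*

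*Proof.* Every recorded rectangle is feasible. Each successful call of Algorithm 1 deletes an edge, so there are polynomially many calls.

If $\mathrm{OPT}<F+2$, the initial record suffices. Otherwise consider $\tau=\lfloor\mathrm{OPT}/(F+2)\rfloor$, which is at least $\mathrm{OPT}/(2(F+2))$. It is enough to show that this iteration records a rectangle with at least $\tau/(24\ell)$ edges.

If $|S_0|>K$, then $\operatorname{trim}(S_0)$ has more than $2p\cdot K/2=\tau$ edges by Lemma 2. So if (i) records nothing, then $|S_0|\le K$ and (i) deletes fewer than $\tau$ edges. Afterwards all degrees in $W_2$ are at most $2pm$.

Before each call in (ii), fewer than $2\tau$ edges have been deleted in total. An optimal rectangle thus retains at least $F\tau$ edges, and the call succeeds by Lemma 4. If (ii) records nothing, then $\tau\le\sum_ke_k<2\tau$.

There are at most $2\ell$ groups in (iii), and the deleted edge sets are disjoint. Hence $e(U\times V)\ge\tau/(2\ell)$. If the chosen group has $2^g\le|U_k|/|V_k|<2^{g+1}$, then

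$$|U_k|\le2^{(g+1)/2}\sqrt{|S_k|},\qquad|V_k|\le2^{-g/2}\sqrt{|S_k|}.$$

Each $S_k$ was good when it was found, so $\sqrt{|S_k|}\le e_k/\sigma$. Therefore

$$|U||V|\le\sqrt2\,(2\tau/\sigma)^2<6K .$$

By Lemma 2, trimming keeps at least $1/12$ of the edges of $U\times V$. ∎

We now turn to $P$. The next lemma bounds the support from above by a rank-one matrix that is not much larger on an optimal rectangle. Its proof uses the classical maximum-volume basis, called a barycentric spanner in [3]. We write $a(U)=\sum_{i\in U}a_i$, and similarly $b(V)$.

**Lemma 5.** *Suppose that the support has rank $r$ within a factor $\kappa$. One can list $n^{O(r)}$ pairs of vectors $(a,b)$, in polynomial time per pair, with the following properties.*

*(a) Every pair satisfies $s_{ij}\le a_ib_j$, $a_i\ge1/n$ and $b_j\ge M/n$ for all $i,j$.*

*(b) For every nonempty feasible rectangle $U\times V$, some pair satisfies $a(U)\le2r$ and $b(V)\le3\kappa M$.*

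*Proof.* Enumerate all sets $J$ of at most $r$ columns, together with weights $w_k\in\{M/n,2M/n,\dots,(n+1)M/n\}$ for $k\in J$. For each choice put

$$a_i=\frac1n+\sum_{k\in J}\frac{s_{ik}}{w_k},\qquad b_j=\frac Mn+\max_i\frac{s_{ij}}{a_i}.$$

Property (a) is immediate.

For (b), let $w_j$, for $j\in V$, be the least multiple of $M/n$ strictly greater than $s(U\times\{j\})$. These are admissible weights, and $\sum_{j\in V}w_j\le2M$.

The nonnegative vectors $v_j=(\tilde s_{ij}/w_j)_i$, $j\in V$, span a space of dimension at most $r$. Among them choose a basis $\{v_k:k\in J\}$ of maximum volume, taking $J=\emptyset$ if they are all zero. By Cramer's rule, every $v_j$ with $j\in V$ has coefficients of absolute value at most 1 in this basis. Nonnegativity then gives $v_j\le\sum_{k\in J}v_k$ in every coordinate.

For the pair defined by this $J$ and these weights, we obtain

$$\frac{s_{ij}}{w_j}\le\kappa\sum_{k\in J}\frac{\tilde s_{ik}}{w_k}\le\kappa a_i\qquad\text{for all } i \text{ and all } j\in V .$$

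Thus $b_j\le M/n+\kappa w_j$ on $V$, and $b(V)\le3\kappa M$. Finally,

$$a(U)\le1+\sum_{k\in J}\frac{s(U\times\{k\})}{w_k}\le1+r\le 2r .\qquad ∎$$

**Algorithm 3:** For each pair $(a,b)$ of Lemma 5, classify the rows by $\lceil\log a_i\rceil$, the columns by $\lceil\log b_j\rceil$, and the cells with $h_{ij}>0$ by $\lfloor\log h_{ij}\rfloor$.

For each triple $(x,y,z)$ of nonempty classes, form the bipartite graph on row class $x$ and column class $y$ whose edges are the cells of class $z$. Put $K=\lfloor M/2^{x+y}\rfloor$, and run Algorithm 2 if $K\ge1$. Output the rectangle of largest hit among these results, the feasible single cells and the empty rectangle.

**Theorem 2.** *If the support has rank $r$ within a factor $\kappa$, then Algorithm 3 approximates $P$ within $O(\kappa r\,m^{1/8+\varepsilon}\log^5n)$. Its running time is $n^{O(r+1/\varepsilon)}$ times a polynomial in the input length.*

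*Proof.* There are polynomially many triples of nonempty classes, which gives the running time. By Lemma 5(a), each result of Algorithm 2 has support at most $2^{x+y}K\le M$.

Let $U\times V$ be optimal, with $\mathrm{OPT}>0$. Each of its cells is feasible, so a single cell achieves ratio $n^2$. We may therefore assume $\kappa r\le n^2$. Take the pair $(a,b)$ given by Lemma 5(b).

On $U$ we have $1/n\le a_i\le2r$, and on $V$ we have $M/n\le b_j\le3\kappa M$. The cells of $U\times V$ with $\mathrm{OPT}/(2n^2)\le h_{ij}\le\mathrm{OPT}$ carry at least half of the hit. Each of these three ranges meets $O(\log n)$ classes. Hence, for some triple $(x,y,z)$, the part $S^*$ of $U\times V$ in row class $x$ and column class $y$ satisfies

$$2^ze(S^*)=\Omega(\mathrm{OPT}/\log^3n).$$

Every cell of $S^*$ has $a_ib_j>2^{x+y}/4$, and $a(U)b(V)\le6\kappa rM$. Therefore

$$|S^*|\le24\kappa rM/2^{x+y}<24\kappa r(K+1).$$

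If $K=0$, a single edge of $S^*$ is a feasible cell with hit at least $2^z\ge 2^ze(S^*)/(24\kappa r)$.

If $K\ge1$, then $|S^*|\le48\kappa rK$. By Lemma 2, this instance of $P_0$ has optimal value at least $e(S^*)/(96\kappa r)$. Its smaller side has at most $m$ vertices, and each edge contributes a hit of at least $2^z$. Theorem 1 completes the proof. ∎

## 4 Lower Bounds

All instances in this section have uniform support.

We first explain why we do not round the relaxation of [9]. That relaxation chooses unit vectors $z_0,x_i,y_j$ and counts cell $(i,j)$ with weight $(z_0+x_i)\cdot(z_0+y_j)/4$, in both the hit and the support.

**Lemma 6.** *This relaxation has integrality gap $\Omega(n^2)$ on $P_0$.*

*Proof.* Take $7t$ rows and $7t$ columns, let the edges form one $t\times t$ block, and let $K=1$. Then $\mathrm{OPT}=1$. Choose unit vectors with $z_0+z'+z''=0$. Assign $z_0$ to the rows and columns of the block, $z'$ to the other rows, and $z''$ to the other columns. The relaxed hit is $t^2$, while the relaxed support is $t^2+12t^2/4-36t^2/8<0$. ∎

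Next we consider the Sherali–Adams hierarchy. A *literal* is a 0–1 variable or its complement. With 0–1 variables $x_i$ for rows and $y_j$ for columns, a solution at level $R$ is a linear functional $L$ on multilinear polynomials of degree at most $R+2$ such that:

- $L(1)=1$, and $L(\pi)\ge0$ for every product $\pi$ of at most $R+2$ literals;
- $L\bigl(\pi\cdot(K-\sum_{i,j}x_iy_j)\bigr)\ge0$ for every product $\pi$ of at most $R$ literals.

Its value is the sum of $L(x_iy_j)$ over the edges.

**Theorem 3.** *For some $R=\tilde\Omega(\log n)$, the level-$R$ relaxation of $P_0$ has integrality gap at least $n^{1/8-o(1)}$.*

*Proof.* Take a random graph on $N$ vertices with edge probability $N^{-1/2}$, and a variable $w_v$ for each vertex. Put $w=\sum_vw_v$. We use [6, Theorem 9] with its parameters set to $c=2$, $\alpha=1/2$ and $\beta=3/4$. It states that with high probability there are $R=\tilde\Omega(\log N)$, $k=N^{3/4+o(1)}$ and a linear functional $L$ such that:

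- $L(1)=1$, and $L(\pi)\ge0$ for products of at most $R+2$ literals;
- $L(\pi(k-w))\ge0$ for products of at most $R+1$ literals;
- the sum of $L(w_uw_v)$ over the edges is at least $N^{9/8-o(1)}$.

Let $h$ be the adjacency matrix, so that $n=2N$. Let $K=\lceil k^2\rceil$ and substitute $x_v=y_v=w_v$. The identity

$$K-w^2=(K-k^2)+k(k-w)+\sum_vw_v(k-w)$$

shows that $L$ is a level-$R$ solution. Its value is at least $N^{9/8-o(1)}$.

For a fixed rectangle $S$ of area at most $K$, we have $e(S)\le2Z$, where $Z$ is binomial with mean at most $KN^{-1/2}$. For $t=6KN^{-1/2}+3N$, the Chernoff bound gives $\Pr[Z\ge t]\le2^{-t}$. There are at most $4^N$ rectangles, so with high probability $\mathrm{OPT}\le2t=N^{1+o(1)}$. ∎

Finally, Manurangsi's hardness proof for the densest $k$-subgraph problem carries over to an area budget. The reason is that its biclique count depends on the two sides of a rectangle only through their product. His hypothesis *Almost-ETH* [12] states that for no constant $\gamma>0$ can 3SAT on $\nu$ variables be decided in deterministic time $O(2^{\nu^{1-\gamma}})$.

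**Theorem 4.** *Assume Almost-ETH and fix $0<\varepsilon<1$. No deterministic polynomial-time algorithm approximates $P_0$ within $2^{(\log n)^{1-\varepsilon}}$.*

*Proof.* By [12, Section 2.2], there is a constant $\eta>0$ with the following property. For no $\gamma>0$ can satisfiable 3SAT formulas be distinguished in time $O(2^{\nu^{1-\gamma}})$ from those of value at most $1-\eta$, even if each variable occurs a bounded number of times.

Put $\gamma=\varepsilon/5$, $q=\lceil\nu^{1-\gamma}\rceil$ and $k=\binom\nu q$, with $\nu$ large. From such a formula, [12, Section 3] constructs a graph on $2^qk$ vertices in time polynomial in its size. If the formula is satisfiable, the graph has a $k$-clique. If its value is at most $1-\eta$, then [12, Lemma 9 and equation (1)] give a constant $\lambda>0$ such that, for every $t$, the graph has at most

$$2^{4\nu}\bigl(2^{-\lambda q^2/\nu}k\bigr)^{2t}$$

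labelled copies of the complete bipartite graph with $t$ vertices on each side. Vertices may be repeated within a side.

Let $h$ be the adjacency matrix and let $K=k^2$. In the satisfiable case, $\mathrm{OPT}\ge k(k-1)\ge K/2$.

In the other case, let $S$ be a nonempty feasible rectangle. Two applications of Jensen's inequality show that it contains at least

$$(e(S)/|S|)^{t^2}|S|^t\ge(e(S)/K)^{t^2}K^t$$

labelled copies. Taking $t=\lceil4\nu^2/(\lambda q^2)\rceil$, we get

$$e(S)/K\le2^{-4\nu/t^2}=2^{-\Omega(\nu^{1-4\gamma})}.$$

Here $\log n=O(\nu^{1-\gamma}\log\nu)$, so $(\log n)^{1-\varepsilon}\le\nu^{1-5\gamma}$ for large $\nu$. The assumed algorithm would therefore distinguish the two cases in time $n^{O(1)}=O(2^{\nu^{1-\gamma/2}})$, a contradiction. ∎

## 5 Conclusion

The approximability of optimal two-dimensional rules depends strongly on the support matrix. For arbitrary support, the ratio $m^{1-\varepsilon}$ is NP-hard to achieve. For support of bounded rank, the exponent $1/8+\varepsilon$ is achievable in polynomial time. On this class, which contains the NP-hardness instances of [9], we thus obtain the improvement over general graphs sought there.

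The following questions remain open.

(1) Can semidefinite programming give an exponent below $1/8$ for $P_0$? Theorem 3 does not exclude this, and spectral methods are known to beat the log-density threshold on random graphs in the range used in its proof [4, 6].

(2) Our rank condition is entrywise, so it requires $s$ and $\tilde s$ to have the same zero pattern. Sparse tables such as the sales data of [9] need not satisfy it with small $r$ and $\kappa$. Does a comparable guarantee hold for a sparse sample from a low-rank distribution?

(3) We have not implemented the algorithms. Can the enumeration in Algorithm 1 be replaced by a practical search with the same guarantee?
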